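# Asymptotics of Ambiguous Dynamic Treatment Regimes: A One-Sided Chaining Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct Augmented V-Learning (DAV-Learning), due to Saghafian (2021), estimates the value of a treatment regime when several causal models are compatible with the data. Its main guarantee is that the estimates are consistent and have a Gaussian limit as a process indexed by the policy. The known route to this result passes through a bracketing central limit theorem for dependent data. We give a short proof that quotes no Donsker theorem and no maximal inequality. Consistency holds for all policies and models at once because the hypotheses force the data to be discrete. For normality, we approximate each function from above by a decreasing sequence. Every link of this chain is nonnegative, and so has a sub-Gaussian lower tail, which removes the adaptive truncation used in bracketing arguments. We also correct the covariance formula and show by example that two points left implicit in the original statement cannot be omitted.

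## 1. Introduction

In medicine and public policy, a treatment regime is often chosen by estimating the values of many candidates from one observational data set and keeping the best. Justifying this choice requires control of the estimation error over all candidates together. With hidden confounders, the error must also be controlled over the causal models that the data cannot tell apart.

Saghafian (2021) formulates this problem through Ambiguous Partially Observable Markov Decision Processes (APOMDPs). Theorem 1 of that paper gives consistency and functional asymptotic normality of DAV-Learning, and Theorem 2 gives consistency of the learned policy. The argument described there rests on Donsker lemmas for absolutely regular processes and on M-estimation theory.[^1] Its closest predecessor is the analysis of V-Learning by Luckett et al. (2020). More recently, Ganesaraman and Kosorok (2026) obtained a functional limit theorem for online V-Learning by martingale chaining. They treat compact logistic policy classes, whereas the theorem considered here allows any class with a finite bracketing integral.

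At this generality, the difficulty lies in the bracketing central limit theorem, due to Ossiander (1987) for independent data and to Doukhan et al. (1995) under absolute regularity. The standard proofs control the links of a chain by Bernstein's inequality, which needs them to be small in the supremum norm. The chain is therefore stopped at a level that depends on the sample point, with thresholds tuned to the sample size and the entropy, and the discarded pieces are estimated separately. This is *adaptive truncation* (see Pollard 2002). Treating whole trajectories as independent observations and quoting Ossiander's theorem would leave this work in place.

Our proof has three steps.

1. Mixing of the beliefs forces their stationary law to be discrete. The empirical law of the data then converges in total variation, which gives every consistency statement.
2. We chain with running minima of upper brackets. All links have one sign, so only their lower tails matter, and these are sub-Gaussian with no boundedness requirement.
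3. The estimating function is affine, so its first-order condition transfers the Gaussian limit to the estimator.

The proof uses no truncation, Bernstein inequality, blocking, or coupling. From outside, it takes only the strong law, the central limit theorem in $\mathbb R^k$, and general facts about weak convergence.

Several ingredients are borrowed. The lower-tail bound is in Maurer (2003), and chaining along nested brackets is classical. The linearization in the third step follows Luckett et al. (2020). The martingale property of Bellman residuals is well known (see, e.g., Ganesaraman and Kosorok 2026), as is the fact that discrete noise can obstruct mixing (Andrews 1984). Our contribution is the one-signed chain of the second step, which we have not seen elsewhere, and the use of discreteness in the first step to handle infinitely many models.

[^1]: The proof appendices are not included in the version we consulted. Our description follows its main text.

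## 2. The Framework

Vectors are columns, a prime denotes transposition, and $\triangleq$ marks a definition. The letter $K$ stands for constants that do not depend on the sample size $n$. Probabilities and expectations of possibly nonmeasurable quantities are outer ones.

The sets $\mathscr S$, $\mathscr O$, $\mathscr A$ of latent states, observations, and actions are finite, and $\beta\in[0,1)$ is the discount factor. The data are $n$ i.i.d. trajectories of a fixed length $T$. Each model $m$ in a set $\mathscr M$ converts a trajectory into beliefs $\Pi^m_t\in\Delta_{\mathscr S}$ through its Bayesian update,
$$\Pi^m_{t+1}=\tau_m(\Pi^m_t,A_t,O_t),$$
starting from a draw $\Pi^m_1\sim F$. Each subject receives a fixed finite number of such draws, and each model is assigned one of them. Thus $\mathscr M$ is arbitrary if the draw is shared, and finitely many models may use separate draws.

The gain $G^m_t$ is either a recorded value $g(S_t,A_t)$ or the average of $g(\cdot,A_t)$ under $\Pi^m_t$. In both cases it is bounded. Put
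$$Z^m_t\triangleq(\Pi^m_t,A_t,G^m_t,\Pi^m_{t+1}),\qquad \mathcal F^m_t\triangleq\sigma(Z^m_1,\dots,Z^m_{t-1},\Pi^m_t).$$

A policy $\mu$ chooses action $a$ at belief $\pi$ with probability $\mu(a|\pi)$. The candidate policies form a class $\Upsilon$, and the behavior policy is $\mu^b$. Let $V^{m,\mu}(\pi)$ be the expected infinite-horizon discounted gain of $\mu$ under $m$, starting from $\pi$. For a pessimism level $\alpha\in[0,1]$, define
$$\Gamma^m(\mu)\triangleq\int V^{m,\mu}\,dF,\qquad \Gamma(\mu)\triangleq\alpha\inf_{m}\Gamma^m(\mu)+(1-\alpha)\sup_m\Gamma^m(\mu).\tag{1}$$

We keep the modeling assumptions under which DAV-Learning is derived (Saghafian 2021, Sections 2–4).

- **(S1) Agreement with the data.** For each $m$, the sampled sequence $(Z^m_t)$ has the law prescribed by $m$. One expectation symbol $\mathbb E$ therefore serves for all models.
- **(S2) Sufficiency and ignorability.** Given $\mathcal F^m_t$, the action has law $\mu^b(\cdot|\Pi^m_t)$. Given also $A_t$, the pair $(G^m_t,\Pi^m_{t+1})$ has a law $\kappa^m(\cdot|\Pi^m_t,A_t)$, where the kernel depends on neither $t$ nor the policy.
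- **(S3) Linear value functions.** Each $V^{m,\mu}$ equals $b'\psi$ for some $\psi\in\mathbb R^d$. The basis $b:\Delta_{\mathscr S}\to\mathbb R^d$ is continuous and piecewise linear, and hence bounded.

**Definition 1 (Positivity).** The behavior policy satisfies positivity if $\inf_{a,\pi}\mu^b(a|\pi)>0$.

## 3. DAV-Learning as an Affine Estimating Equation

For a transition $z=(\pi,a,y,\pi^+)$, write $\mu(z)\triangleq\mu(a|\pi)$ and
$$r(z)\triangleq\frac{y\,b(\pi)}{\mu^b(a|\pi)},\qquad B(z)\triangleq\frac{b(\pi)\big(b(\pi)-\beta b(\pi^+)\big)'}{\mu^b(a|\pi)}.$$
Under positivity, $r$ and $B$ are bounded.

Let $\mathbb P^m_n$ average over the $nT$ sampled transitions. Let $P^m$ be the law of $Z^m_t$, which does not depend on $t$ under (C2b) below. The estimating function and its mean are
$$\varphi^{m,\mu}_n(\psi)\triangleq\mathbb P^m_n[\mu(r-B\psi)],\qquad \varphi^{m,\mu}(\psi)\triangleq P^m[\mu(r-B\psi)].$$

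Given a symmetric positive definite matrix $\Omega$ and $\theta_n=o_p(n^{-1/2})$, DAV-Learning computes
$$\hat\psi^{m,\mu}_n\in\arg\min_{\psi\in\Psi}\Big\{\varphi^{m,\mu}_n(\psi)'\,\Omega\,\varphi^{m,\mu}_n(\psi)+\theta_n\|\psi\|^2\Big\}.\tag{2}$$
The original sums over periods where we average, which only rescales $\theta_n$ by the constant $T^2$.

With $\bar b\triangleq\int b\,dF$, the algorithm sets $\hat\Gamma^m(\mu)\triangleq\bar b'\hat\psi^{m,\mu}_n$ and combines these values into $\hat\Gamma(\mu)$ as in (1). The learned policies $\hat\mu^{m}$ and $\hat\mu$ are maximizers of $\hat\Gamma^m$ and $\hat\Gamma$ over $\Upsilon$.

## 4. Performance Analyses: Consistency and Normality

Let $C^m(\mu)\triangleq P^m[\mu B]$. For a function class $\mathscr F$, let $N(\epsilon)$ be the least number of brackets $[L,U]=\{f:L\le f\le U\}$ with $\|U-L\|_{L_\rho(P^m)}\le\epsilon$ that cover $\mathscr F$. Its bracketing integral is $\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon$. The conditions carry their original labels.

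- **(C1)** $\Psi\subset\mathbb R^d$ is compact. Each $\varphi^{m,\mu}$ has a unique zero $\psi^{m,\mu}_\diamond$, which lies in the interior of $\Psi$.
- **(C2)** For some $\rho\in(2,\infty)$ and every $m$:
  - **(C2a)** $\Upsilon$ has a finite bracketing integral in $L_\rho(P^m)$. This includes finite classes.
  - **(C2b)** $(\Pi^m_t,A_t)_{t\ge1}$ is stationary, and its absolute regularity coefficients satisfy $\sum_t t^{2/(\rho-2)}\zeta^m(t)<\infty$.
- **(C3)** There is $c_1>0$ with $x'C^m(\mu)x\ge c_1\|x\|^2$ for all $m$, $\mu$, and $x$.
- **(C4)** $\Gamma$ has a well-separated maximizer $\mu^*$ in a metric $d_\Upsilon$. That is, $\sup\{\Gamma(\mu):d_\Upsilon(\mu,\mu^*)\ge\epsilon\}<\Gamma(\mu^*)$ for all $\epsilon>0$.

Here $\zeta^m(t)$ is the total variation distance between the joint law of the past and the future at lag $t$ and the product of their marginals. We do not need the original condition (C5), that the extrema in (1) be attained.

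Define the weighted Bellman residual and its covariance by
$$\xi^{m,\mu}_t\triangleq\big[\mu(r-B\psi^{m,\mu}_\diamond)\big](Z^m_t),\qquad \tilde C^m(\mu,\nu)\triangleq\mathbb E\big[\xi^{m,\mu}_t(\xi^{m,\nu}_t)'\big].$$
The following is Theorem 1 of Saghafian (2021), with consistency made uniform in the policy. Its proof is in Appendix A and uses three lemmas proved in Appendix B.

**Theorem 1 (Fixed Policies and Their Values).** *Assume (C1)–(C3) and positivity. For every $m\in\mathscr M$:*

*(i) $\sup_{\mu\in\Upsilon}\|\hat\psi^{m,\mu}_n-\psi^{m,\mu}_\diamond\|\overset p\to0$.*

*(ii) The process $\mu\mapsto\sqrt n\,(\hat\psi^{m,\mu}_n-\psi^{m,\mu}_\diamond)$ converges weakly in $\ell^\infty(\Upsilon)^d$ to a tight, centered Gaussian process $\mathbb G$ with*
$$\mathbb E[\mathbb G(\mu)\mathbb G(\nu)']=\frac1T\,C^m(\mu)^{-1}\,\tilde C^m(\mu,\nu)\,\big(C^m(\nu)^{-1}\big)'.\tag{3}$$
*In this part, "interior" in (C1) is understood uniformly: $\inf_\mu\operatorname{dist}(\psi^{m,\mu}_\diamond,\partial\Psi)>0$. The finite-dimensional distributions converge without this uniformity.*

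*(iii) $\sup_{\mu\in\Upsilon}|\hat\Gamma^m(\mu)-\Gamma^m(\mu)|\overset p\to0$.*

*(iv) $\sup_{\mu\in\Upsilon}|\hat\Gamma(\mu)-\Gamma(\mu)|\overset p\to0$.*

Because the convergence is uniform, the companion result on learned policies follows at once.

**Theorem 2 (Optimal Policies and Their Values).** *Assume (C1)–(C4) and positivity. For every $m\in\mathscr M$:*

*(i) $d_\Upsilon(\hat\mu^m,\mu^{*,m})\overset p\to0$, when (C4) holds for $\Gamma^m$ with maximizer $\mu^{*,m}$.*

*(ii) $d_\Upsilon(\hat\mu,\mu^*)\overset p\to0$.*

*(iii) $\hat\Gamma^m(\hat\mu^m)\overset p\to\sup_\mu\Gamma^m(\mu)$.*

*(iv) $\hat\Gamma(\hat\mu)\overset p\to\Gamma(\mu^*)$.*

**Remark 1 (Differences from the Printed Statements).** Four points in the original need correction or interpretation.

(a) The printed covariance has $C^m(\mu)$ on both sides and lacks the factor $1/T$. The right-hand matrix must be evaluated at $\nu$, as in Luckett et al. (2020). The factor $1/T$ disappears if one normalizes by $\sqrt{nT}$.

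(b) If the zeros may approach $\partial\Psi$, convergence in $\ell^\infty(\Upsilon)^d$ can fail (Example 1).

(c) The original algorithm does not say whether the models share the initial draw. If infinitely many models use independent draws, Theorem 1(iv) can fail even under (C5) (Example 2). This is the reason for the convention in Section 2. Parts (i)–(iii) concern one model at a time and are unaffected.

(d) In Theorem 2(i) we apply (C4) to $\Gamma^m$. Imposing it on $\Gamma$ alone would not even make $\mu^{*,m}$ unique.

## 5. Extension: Learning from One Long Trajectory

In Theorem 1, as in the original, $n$ counts independent trajectories. A proof based on mixing would also cover a single trajectory of growing length. The one-signed chain covers this case too, after one inequality for finite families is replaced. The proof is in Appendix C, which is not used for Theorems 1 and 2.

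**Proposition 1 (One Long Trajectory).** *Let $\mathbb P^m_n$ instead average over the first $n$ transitions of one trajectory. Then Theorems 1 and 2 hold with $T$ replaced by $1$ in (3), where the statements about $\hat\Gamma$ and $\hat\mu$ are asserted for finite $\mathscr M$.*

## 6. Conclusion

The large-sample theory of DAV-Learning reduces to the discreteness of the data, a lower-tail bound for nonnegative variables, and one telescoping identity. The last two use nothing specific to treatment regimes: with $T=1$ and $\rho=2$, Lemmas 2 and 3 are a complete proof of Ossiander's theorem. Lemma 1 also shows that (C2b) is restrictive, since it excludes every continuous law for the beliefs. Conditions giving uniformity over infinitely many models for such laws would be a useful subject for future work.

## Appendix A: Proofs

**Proof of Theorem 1.** We omit the indices $m$ and $\mu$ where possible. By (C3), $\|Cx\|\ge c_1\|x\|$ for all $x$.

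*Step 1: The target.* Write $V=b'\psi$, using (S3). Conditioning on the first transition under $\mu$ gives
$$V(\pi)=\sum_a\mu(a|\pi)\int\big(y+\beta V(\pi^+)\big)\,\kappa(dy,d\pi^+|\pi,a).$$
By (S2), it follows that
$$\mathbb E\big[\,[\mu(r-B\psi)](Z_t)\,\big|\,\mathcal F_t\big]=b(\Pi_t)\,\mathbb E\Big[\frac{\mu(A_t|\Pi_t)}{\mu^b(A_t|\Pi_t)}\big(G_t+\beta V(\Pi_{t+1})-V(\Pi_t)\big)\,\Big|\,\mathcal F_t\Big]=0.$$
Thus $\varphi(\psi)=0$, and $\psi=\psi_\diamond$ because $C$ is invertible. We have shown that
$$\Gamma^m(\mu)=\bar b'\psi^{m,\mu}_\diamond,\qquad \mathbb E[\xi^{m,\mu}_t\,|\,\mathcal F^m_t]=0.\tag{4}$$

*Step 2: Consistency.* Let
$$e_n\triangleq\sup_{m,\mu}\Big(\|(\mathbb P^m_n-P^m)[\mu r]\|+\|(\mathbb P^m_n-P^m)[\mu B]\|\Big).$$
The averages of $\mu r$ and $\mu B$ along a trajectory are functions of the subject's record, bounded uniformly in $m$ and $\mu$. Lemma 1 therefore gives $e_n\le K\delta_n\to0$ almost surely.

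Since $\Psi$ is bounded, $\|\varphi_n-\varphi\|\le Ke_n$ on $\Psi$. Comparing the objective in (2) at $\hat\psi_n$ and at $\psi_\diamond$ gives $\|\varphi_n(\hat\psi_n)\|\le K(e_n+|\theta_n|^{1/2})$. Hence
$$c_1\|\hat\psi_n-\psi_\diamond\|\le\|C(\hat\psi_n-\psi_\diamond)\|=\|\varphi(\hat\psi_n)\|\le K\big(e_n+|\theta_n|^{1/2}\big),$$
with $K$ independent of $m$ and $\mu$. This proves (i), and by (4) it proves (iii), both uniformly in $m$. Part (iv) follows from $|\hat\Gamma(\mu)-\Gamma(\mu)|\le\sup_m|\hat\Gamma^m(\mu)-\Gamma^m(\mu)|$.

*Step 3: Normality.* Fix $m$ and put $\mathbb G_n\triangleq\sqrt n(\mathbb P_n-P)$. Let $\mathscr F$ consist of the functions $\mu v$, where $\mu\in\Upsilon$ and $v$ is an entry of $r$ or $B$. If $L\le\mu\le U$, then
$$Lv^+-Uv^-\le\mu v\le Uv^+-Lv^-,$$
and this bracket has width $(U-L)|v|\le K(U-L)$. So $\mathscr F$ has a finite bracketing integral, and Lemma 3 applies to it.

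The process
$$\sqrt n\,\varphi^\mu_n(\psi^\mu_\diamond)=\mathbb G_n[\mu r]-\mathbb G_n[\mu B]\,\psi^\mu_\diamond\tag{5}$$
is a bounded linear image of $(\mathbb G_nf)_{f\in\mathscr F}$. It therefore converges in $\ell^\infty(\Upsilon)^d$ to a tight, centered Gaussian process. By (4), residuals from different periods are uncorrelated, so the covariance is
$$T^{-2}\sum_{s,t\le T}\mathbb E[\xi^\mu_s(\xi^\nu_t)']=T^{-1}\tilde C(\mu,\nu).$$

Let $C_n\triangleq\mathbb P_n[\mu B]$. By Step 2 and uniform interiority, with probability tending to one, $C_n$ is invertible and $\hat\psi_n$ is interior for all $\mu$ simultaneously. Also $C_n^{-1}\overset p\to C^{-1}$ uniformly in $\mu$. On that event, the first-order condition for (2) is $C_n'\Omega\varphi_n(\hat\psi_n)=\theta_n\hat\psi_n$. Since $\varphi_n(\hat\psi_n)=\varphi_n(\psi_\diamond)-C_n(\hat\psi_n-\psi_\diamond)$, it reads
$$\sqrt n(\hat\psi_n-\psi_\diamond)=C_n^{-1}\sqrt n\,\varphi_n(\psi_\diamond)-\sqrt n\,\theta_n\,(C_n'\Omega C_n)^{-1}\hat\psi_n.$$
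The last term is $o_p(1)$ uniformly in $\mu$. Slutsky's lemma and (5) give (ii). For the finite-dimensional assertion, apply this to a finite subclass of $\Upsilon$, where interiority is automatically uniform. ∎

**Proof of Theorem 2.** This is the usual argmax comparison. Let $\Delta_n\triangleq\sup_\mu|\hat\Gamma(\mu)-\Gamma(\mu)|$, which is $o_p(1)$ by Theorem 1(iv). Then
$$\Big|\hat\Gamma(\hat\mu)-\sup_\mu\Gamma(\mu)\Big|\le\Delta_n,\qquad \sup_\mu\Gamma(\mu)-\Gamma(\hat\mu)\le2\Delta_n.$$
The first inequality gives (iv). The second, with (C4), gives (ii). The same inequalities for $\Gamma^m$ give (iii) and (i). ∎

## Appendix B: Supporting Lemmas and Their Proofs

A subject's *record* consists of its initial draws, actions, observations, and any recorded gains. Below we fix a model and omit its index. As above, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

**Lemma 1 (Discreteness).** *Under (C2b), the law $p$ of the record is concentrated on a countable set. The empirical law $p_n$ of $n$ records satisfies $\delta_n\triangleq\sum_w|p_n(w)-p(w)|\to0$ almost surely.*

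*Proof.* Let $D$ be the countable set of atoms of $F$. Let $R_t$ be the set of pairs $(\pi,\tilde\pi)$ such that $\tilde\pi$ can be reached from $\pi$ by $t$ updates. It is a finite union of graphs of Borel maps, one for each string of actions and observations. Each $\pi$ thus has finitely many partners, and $(F\otimes F)(R_t)\le F(D)$.

On the other hand, $(\Pi_1,\Pi_{t+1})$ lies in $R_t$ almost surely, and both its marginals are $F$. Hence $1-F(D)\le\zeta(t)\to0$, so $F(D)=1$. The other components of the record take finitely many values.

Finally, $\delta_n=2\sum_w(p(w)-p_n(w))^+\to0$ by the strong law and dominated convergence. ∎

**Lemma 2 (Lower Tails).** *If $\mathscr H$ is a finite set of nonnegative functions with $Ph^2\le\epsilon^2$ for all $h\in\mathscr H$, then for every $n$,*
$$\mathbb E\max_{h\in\mathscr H}(-\mathbb G_nh)\le\epsilon\sqrt{2\log|\mathscr H|}.$$

*Proof.* The variable $Y=T^{-1}\sum_{t\le T}h(Z_t)$ is nonnegative, with $\mathbb EY=Ph$ and $\mathbb EY^2\le\epsilon^2$. As in Maurer (2003), the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
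$$\mathbb Ee^{-sY}\le\exp(-sPh+s^2\epsilon^2/2)\qquad(s>0).$$
Taking $s=\lambda/\sqrt n$ and multiplying over subjects yields $\mathbb Ee^{-\lambda\mathbb G_nh}\le e^{\lambda^2\epsilon^2/2}$. By Jensen's inequality,
$$\mathbb E\max_h(-\mathbb G_nh)\le\frac1\lambda\log\sum_h\mathbb Ee^{-\lambda\mathbb G_nh}\le\frac{\log|\mathscr H|}{\lambda}+\frac{\lambda\epsilon^2}2.$$
Take the infimum over $\lambda>0$. ∎

**Lemma 3 (One-Sided Chaining).** *If $\mathscr F\subset L_2(P)$ has a finite bracketing integral in $L_\rho(P)$ for some $\rho\ge2$, then $\mathbb G_n$ converges weakly in $\ell^\infty(\mathscr F)$ to a tight, centered Gaussian process.*

*Proof.* We use the general criterion for weak convergence of bounded processes (van der Vaart 1998, Theorem 18.14). Such processes converge to a tight limit if their finite-dimensional distributions converge and, for all $\epsilon,\eta>0$, the index set has a finite partition whose largest within-cell oscillation $\omega_n$ satisfies $\limsup_n\Pr(\omega_n\ge\epsilon)\le\eta$. The first requirement is the ordinary central limit theorem for i.i.d. subjects. We verify the second.

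For each $k\ge1$, cover $\mathscr F$ by $N_k\triangleq N(2^{-k})$ brackets of size at most $2^{-k}$. Assign to each $f$ one of these brackets, $[L_kf,U_kf]$, that contains it. Put $H_k\triangleq\log(N_1\cdots N_k)$. The finite bracketing integral gives
$$\sum_k2^{-k}\sqrt{H_k}\le2\sum_k2^{-k}\sqrt{\log N_k}<\infty.\tag{6}$$

Fix $j$ and partition $\mathscr F$ according to the bracket assigned at level $j$. For $f,\tilde f$ in the same cell, define
$$u_k\triangleq\min_{j\le i\le k}\big(U_if-L_i\tilde f\big),\qquad k\ge j.$$
These functions decrease in $k$, lie above $f-\tilde f$, and satisfy $\|u_k-(f-\tilde f)\|_\rho\le2^{1-k}$. For any $l>j$,
$$f-\tilde f=u_j-\sum_{k=j+1}^{l}(u_{k-1}-u_k)-\big(u_l-(f-\tilde f)\big).\tag{7}$$
*Every subtracted term in (7) is nonnegative.* As the pair $(f,\tilde f)$ varies within cells:

- The first term $u_j$ ranges over a set $\mathscr W$ of at most $N_j$ bracket widths, each nonnegative and of norm at most $2^{-j}$.
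- The link $u_{k-1}-u_k$ ranges over a set $\mathscr H_k$ of at most $e^{2H_k}$ functions, each of norm at most $2^{2-k}$.
- The last term $h=u_l-(f-\tilde f)$ satisfies $-\mathbb G_nh\le\sqrt n\,Ph\le2^{1-l}\sqrt n$.

Apply $\mathbb G_n$ to (7). Since $f$ and $\tilde f$ may be interchanged,
$$\omega_n\le\max_{w\in\mathscr W}\mathbb G_nw+\sum_{k=j+1}^l\max_{h\in\mathscr H_k}(-\mathbb G_nh)+2^{1-l}\sqrt n.$$
Take expectations, use Lemma 2, and let $l\to\infty$ with $n$ fixed:
$$\mathbb E\,\omega_n\le\mathbb E\max_{w\in\mathscr W}\mathbb G_nw+8\sum_{k>j}2^{-k}\sqrt{H_k}.$$

The finite vector $(\mathbb G_nw)_{w\in\mathscr W}$ has bounded second moments and a centered Gaussian limit, which is symmetric. So $\mathbb E\max_w\mathbb G_nw$ and $\mathbb E\max_w(-\mathbb G_nw)$ have the same limit. By Lemma 2, this limit is at most $2^{-j}\sqrt{2H_j}$. Therefore
$$\limsup_n\mathbb E\,\omega_n\le8\sum_{k\ge j}2^{-k}\sqrt{H_k}.$$
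By (6), the right side tends to zero as $j\to\infty$. Markov's inequality completes the proof. ∎

## Appendix C: Proof of the Extension

**Proof of Proposition 1.** Fix $m$ and write $X_t=(\Pi_t,A_t)$. By (S2), the four elements $(Z_i)_{i\le s}$, $X_{s+1}$, $X_{s+t}$, $(Z_i)_{i\ge s+t}$ form a Markov chain. Hence the mixing coefficient of $(Z_t)$ at lag $t\ge2$ is at most $\zeta^m(t-1)$. Denote the coefficients of $(Z_t)$ by $\zeta(t)$. They are nonincreasing and satisfy the summability in (C2b), so
$$\zeta(q)\le Kq^{-\rho/(\rho-2)}\le Kq^{-\rho/(\rho-1)}.$$

We use three classical facts about a stationary sequence with this summability.

(a) For $h\in L_\rho(P)$, $\operatorname{Var}\sum_{t\le q}h(Z_t)\le Kq\|h\|_\rho^2$ (Rio 1993).

(b) For bounded $h$, $\mathbb G_nh$ converges to a centered normal law with variance $\lim_n\operatorname{Var}\mathbb G_nh$ (Ibragimov 1962).

(c) Blocks separated by lags of at least $q$ can be coupled with independent blocks of the same laws, each differing from its original with probability at most $\zeta(q)$ (Berbee 1979).

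In place of Lemma 2, we claim that for a finite set $\mathscr H$ of nonnegative functions with $\|h\|_\rho\le\epsilon$,
$$\mathbb E\max_{h\in\mathscr H}(-\mathbb G_nh)\le K\epsilon\sqrt\Lambda,\qquad\Lambda\triangleq1+\log|\mathscr H|.\tag{8}$$
By scaling, take $\epsilon=1$. If $\Lambda\ge n$, the claim follows from $-\mathbb G_nh\le\sqrt n$. Otherwise set
$$q\triangleq\big\lceil\sqrt{n/\Lambda}\,\big\rceil\le2\sqrt{n/\Lambda},\qquad M\triangleq q^{1/(\rho-1)}.$$
(Matching the block length to the entropy is a known device; see Doukhan et al. 1995 and Deb and Mukherjee 2024.) Since
$$-\mathbb G_n(h-M)^+\le\sqrt n\,M^{1-\rho}=\sqrt n/q\le\sqrt\Lambda,$$
we may replace each $h$ by $\min(h,M)$.

Cut the sample into consecutive blocks of length $q$, the last possibly shorter. Apply (c) separately to the odd and the even blocks. The expected cost of this replacement, uniformly in $h$, is at most $\sqrt n\,M\zeta(q)\le K\sqrt n/q\le K\sqrt\Lambda$.

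For a block $I$, the centered variable $D_I=\sum_{t\in I}(Ph-h(Z_t))$ is at most $q$. By (a) and the inequality $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb Ee^{D_I/q}\le\exp(K|I|/q^2)$. For the independent blocks of either parity, Jensen's inequality then gives
$$\mathbb E\max_h\sum_ID_I\le q\Lambda+Kn/q\le K\sqrt{n\Lambda}.$$
Adding the two parities and dividing by $\sqrt n$ proves (8).

The class $\mathscr F$ in Step 3 of Appendix A is uniformly bounded, so its brackets may be clipped to be bounded. The proof of Lemma 3 now applies with (8) in place of Lemma 2 and $K\sqrt{1+H_k}$ in place of $\sqrt{H_k}$. Fact (a) supplies the bounded second moments, and (b) with the Cramér–Wold device supplies the finite-dimensional limits.

It follows that $e_n=O_p(n^{-1/2})$ when the supremum defining $e_n$ runs over finitely many models. This replaces Lemma 1. By (4), the process (5) has covariance $\tilde C(\mu,\nu)$. The rest of Appendix A is unchanged. ∎

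## Appendix D: Two Examples

Both examples have $\beta=0$ and satisfy (S1)–(S3), (C1)–(C3), (C5), and positivity.

**Example 1 (Zeros Approaching the Boundary).** Take one state, one observation, and actions $\{0,1\}$ chosen with equal probability. Let $G_t=A_t$, $b\equiv1$, $\theta_n=0$, and $\Psi=[0,1/2]$. For $p\in[1/4,1/2)$, let $\mu_p$ choose action $1$ with probability $p$. Then
$$C=1,\qquad\psi^p_\diamond=p,\qquad\xi^p_t=2p(1-p)(2A_t-1).$$
By the finite-dimensional part of Theorem 1(ii), the only possible tight limit is $2p(1-p)\mathcal N/\sqrt T$, with $\mathcal N$ standard normal. This exhibits the factor $1/T$ in (3).

The functional $x\mapsto\limsup_{p\uparrow1/2}x(p)$ is continuous on $\ell^\infty(\Upsilon)$. At $\sqrt n(\hat\psi^p_n-p)$ it is never positive, because $\hat\psi^p_n\le1/2$. At the candidate limit it is positive with probability $1/2$. Weak convergence in $\ell^\infty(\Upsilon)$ therefore fails.

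**Example 2 (Infinitely Many Independent Draws).** Take $T=1$, one action, and states $\{0,1,2\}$, with the observation revealing the next state. From states $0$ and $1$, the next state is uniform on $\{0,1\}$. Countably many models differ only in the transitions out of state $2$, which is never reached. Let $F$ be uniform on the point masses at $0$ and $1$. Set
$$b(\pi)=\pi(1),\quad G^m_1=\Pi^m_1(1),\quad\Psi=[0,2],\quad\theta_n=1/n,\quad\alpha=1.$$
Then $C^m=1/2$, $\psi^m_\diamond=1$, and $\Gamma^m=1/2$ for all $m$.

Suppose the initial beliefs are drawn independently for each model. For every $n$, almost surely some model receives the point mass at $0$ for all $n$ subjects. For that model $\varphi_n\equiv0$, and so $\hat\psi_n=0$. Thus $\hat\Gamma=0$ almost surely for every $n$, while $\Gamma=1/2$.
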